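# SHARP CONVERGENCE BOUNDS FOR THE GENERALIZED PRECONDITIONED HSS METHOD WITH TWO DIFFERENT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized preconditioned Hermitian and skew-Hermitian splitting (GPHSS) iteration for positive-definite linear systems uses two Hermitian positive definite preconditioners. Yin and Dou bounded its spectral radius in terms of three spectral sets. We determine exactly which nonzero numbers are eigenvalues of the iteration matrix for complex problems of arbitrary order with these sets, and thereby characterize the best possible bound. We also give a closed-form bound that is within a factor $\sqrt2$ of the best one and equals it above an explicit threshold smaller than one. This yields a necessary and sufficient condition for convergence on all problems with given spectral sets. When the skew-Hermitian part is unrestricted, the worst-case factor and parameters that minimize it are found explicitly. No commutativity is assumed.

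*Mathematics subject classification:* 65F10, 65F08, 15A42.

*Key words:* Hermitian and skew-Hermitian splitting, Preconditioning, Eigenvalue inclusion, Optimal parameters.

## 1. Introduction

Let

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\qquad x,b\in\mathbb C^n, \tag{1.1}$$

be a linear system whose Hermitian part $H=\frac12(A+A^*)$ is positive definite, and let $S=\frac12(A-A^*)$. The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [1] alternates shifted solves with $H$ and $S$. Its variants include the preconditioned method [2, 3], the asymmetric method with two shifts [8], and the lopsided method with one zero shift [6, 9]. Yin and Dou [13] unified them by giving each half-step its own preconditioner.

**Method 1.1. The GPHSS iteration method [13].** *Fix Hermitian positive definite matrices $P_1,P_2$ and numbers $\alpha\ge0$, $\beta>0$. Starting from any $x^{(0)}$, solve successively*

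$$\begin{cases}(\alpha P_1+H)x^{(k+\frac12)}=(\alpha P_1-S)x^{(k)}+b,\\ (\beta P_2+S)x^{(k+1)}=(\beta P_2-H)x^{(k+\frac12)}+b.\end{cases}$$

The iteration matrix is

$$M=(\beta P_2+S)^{-1}(\beta P_2-H)(\alpha P_1+H)^{-1}(\alpha P_1-S). \tag{1.2}$$

We call such a triple $(A,P_1,P_2)$ a *problem*. Put $\widehat H=P_1^{-1/2}HP_1^{-1/2}$, $\widehat S=P_2^{-1/2}SP_2^{-1/2}$ and $\widehat P=P_1^{-1/2}P_2^{1/2}$. The *spectral sets* of the problem are

$$\mathcal L=\lambda(\widehat H),\qquad \mathcal G=\lambda(\widehat P\widehat P^*),\qquad \mathcal T=\sigma(\widehat S),$$

where $\lambda(\cdot)$ and $\sigma(\cdot)$ denote the sets of eigenvalues and singular values. Their elements are written $\lambda$, $\gamma$ and $\theta$, respectively. Theorem 2.1 of [13] states that

$$\rho(M)\le\delta=\kappa(\widehat P)\,\delta_1\delta_2, \tag{1.3}$$

where $\kappa(\widehat P)=\sqrt{\gamma_{\max}/\gamma_{\min}}$ and

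$$\delta_1=\frac{\beta\max_\gamma|\gamma-1|+|\beta-\alpha|}{\alpha+\lambda_{\min}}+\max_\lambda\frac{|\lambda-\alpha|}{\lambda+\alpha},\qquad
\delta_2=1+\frac{\alpha\max_\gamma|\gamma^{-1}-1|+|\alpha-\beta|}{\sqrt{\beta^2+\theta_{\min}^2}}.$$

For $P_1=P_2$, the sharper estimate

$$\rho(M)\le\max_\lambda\frac{|\beta-\lambda|}{\alpha+\lambda}\;\max_\theta\sqrt{\frac{\alpha^2+\theta^2}{\beta^2+\theta^2}} \tag{1.4}$$

is due to Li, Huang and Liu [8] and, with a common preconditioner, to Yang, An and Wu [12]. Tight contraction factors are also known for the related Douglas–Rachford and Peaceman–Rachford methods [10], recently with a separate scalar step size for each operator [4, 5]. In these results both half-steps use the same metric up to a scalar. For nonproportional $P_1$ and $P_2$, we know of no sharp bound in the literature.

Let $\rho_{\rm opt}$ be the supremum of $\rho(M)$ over complex problems of all orders with given spectral sets, for fixed $\alpha$ and $\beta$. This is the smallest bound that can be stated in terms of the data of (1.3). Our results are as follows.

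1. We describe the exact set of nonzero eigenvalues that occur in this class, which determines $\rho_{\rm opt}$ (Theorem 2.1).
2. We give an explicit $\delta_*$ with $\rho_{\rm opt}\le\delta_*\le\min\{\sqrt2\,\rho_{\rm opt},\ \delta/\kappa(\widehat P)\}$. It reduces to (1.4) when $P_1=P_2$ (Theorem 2.2).
3. We prove that $\delta_*=\rho_{\rm opt}$ above an explicit threshold smaller than one, and obtain the exact convergence condition for the class (Theorem 2.3).
4. For given $\mathcal L,\mathcal G$ and unrestricted $S$, we minimize the worst-case spectral radius over $\alpha$ and $\beta$ (Theorem 2.4).

The first result is modelled on Wielandt's description, by circular regions, of the eigenvalues of a sum of two normal matrices [11]; see also [7]. Here a third spectral set couples the two normal matrices. What makes this tractable is that the coupling decomposes into $2\times2$ blocks with a common determinant.

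Section 2 proves these results. Section 3 extends the explicit bound to inexact inner solves, Section 4 evaluates the bounds on two examples, and Section 5 concludes.

## 2. Sharp Convergence Analysis of the GPHSS Iteration Method

Throughout, $H,P_1,P_2$ are Hermitian positive definite, $S$ is skew-Hermitian (possibly zero), $\alpha\ge0$ and $\beta>0$. The symbols $\preceq$ and $\prec$ denote the Loewner order.

The spectral sets consist of the eigenvalues of $P_1^{-1}H$, those of $P_1^{-1}P_2$, and the moduli of those of $P_2^{-1}S$. Hence a common congruence of $A,P_1,P_2$ preserves them, and it replaces $M$ by a similar matrix.

### 2.1. The exact eigenvalue region

For a Hermitian $2\times2$ matrix $F$ with $\det F<0$, the set

$$\mathcal C(F)=\{v_2/v_1:\ 0\ne v\in\mathbb C^2,\ v^*Fv\ge0\}\subset\mathbb C\cup\{\infty\}$$

is called a *circular region*. These regions are the closed discs of the Riemann sphere, and $\mathcal C(F)$ determines $F$ up to a positive factor.

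We begin with two elementary lemmas. The first is a geometric form of the classical link between absolute stability and passivity of reciprocal networks [14]. The second is a standard Gram matrix argument, of the kind used in [7, 10].

**Lemma 2.1.** *If $\det F_1=\det F_2<0$ and $\mathcal C(F_1)\cap\mathcal C(F_2)=\emptyset$, then $F_1+F_2\prec0$.*

*Proof.* A Möbius transformation takes the two disjoint regions to $\{|w|\le a_1\}$ and $\{|w|\ge a_2\}$ with $0<a_1<a_2$. It acts on both forms by the same congruence, which we scale so that both determinants become $-1$. The forms are then $\operatorname{diag}(a_1,-1/a_1)$ and $\operatorname{diag}(-a_2,1/a_2)$. Their sum is negative definite. □

Write $e(s)=(1,s)^T$ and $E(s)=e(s)e(s)^*$.

**Lemma 2.2.** *Let $N\in\mathbb C^{m\times m}$ be normal, let $u,u'\in\mathbb C^m$, and put $v_j=(u_j,u'_j)^T$. Then $u'=UNU^*u$ for some unitary $U$ if and only if $\sum_jv_jv_j^*$ is a nonnegative combination of the matrices $E(s)$, $s\in\lambda(N)$.*

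*Proof.* We may take $N=\operatorname{diag}(s_l)$. The entries of $\sum_jv_jv_j^*$ are the inner products among $u$ and $u'$. For a pair $(f,Nf)$, the corresponding matrix is $\sum_l|f_l|^2E(s_l)$. Two pairs of vectors in $\mathbb C^m$ have the same inner products exactly when a unitary matrix maps one pair to the other. This gives both implications. □

For $z\ne0$ and $\gamma>0$, define

$$B_\gamma=\begin{pmatrix}\alpha&1\\ \beta\gamma&-1\end{pmatrix}^{-1}\begin{pmatrix}\alpha\gamma^{-1/2}&-\gamma^{1/2}\\ z\beta\gamma^{1/2}&z\gamma^{1/2}\end{pmatrix}.$$

Its determinant does not depend on $\gamma$:

$$\det B_\gamma=\frac{z(\alpha+\beta\gamma)}{-(\alpha+\beta\gamma)}=-z. \tag{2.1}$$

Let $\varphi_{\gamma,z}$ be the Möbius transformation $s\mapsto h$ for which $B_\gamma e(s)$ is parallel to $e(h)$. It solves for $h$ the scalar relation

$$z=\frac{\beta\gamma-h}{\alpha+h}\cdot\frac{\alpha-\gamma s}{\gamma(\beta+s)}.$$

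Put $\Sigma=\{\pm i\theta:\theta\in\mathcal T\}$. Let $\Omega$ be the set of $z\ne0$ with the following property: for all circular regions $\mathcal C_1\supset\mathcal L$ and $\mathcal C_2\supset\Sigma$,

$$\mathcal C_1\cap\varphi_{\gamma,z}(\mathcal C_2)\ne\emptyset\quad\text{for some }\gamma\in\mathcal G. \tag{2.2}$$

**Theorem 2.1.** *Let a problem of order $n$ have spectral sets $\mathcal L,\mathcal G,\mathcal T$.*

*(a) Every nonzero eigenvalue of $M$ belongs to $\Omega$.*

*(b) Every $z\in\Omega$ is an eigenvalue of the iteration matrix of some complex problem of order $2n$ with the same spectral sets.*

*Consequently, $\rho_{\rm opt}=\sup\{|z|:z\in\Omega\cup\{0\}\}$.*

*Proof.* After a congruence, $P_1=I$ and $P_2=\Gamma=\operatorname{diag}(\gamma_j)$. Then $H=\widehat H$ and $S=\Gamma^{1/2}\widehat S\Gamma^{1/2}$. The equation $Mx=zx$ holds exactly when some $y$ satisfies

$$(\alpha I+H)y=(\alpha I-S)x,\qquad(\beta\Gamma-H)y=z(\beta\Gamma+S)x.$$

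Set $u=\Gamma^{1/2}x$. Coordinate by coordinate, these equations read

$$w_j=B_{\gamma_j}v_j,\qquad v_j=\begin{pmatrix}u_j\\(\widehat Su)_j\end{pmatrix},\qquad w_j=\begin{pmatrix}y_j\\(\widehat Hy)_j\end{pmatrix}. \tag{2.3}$$

(a) Let $z\neq0$ be an eigenvalue with eigenvector $x$. Suppose that (2.2) fails for $\mathcal C(F_1)\supset\mathcal L$ and $\mathcal C(F_2)\supset\Sigma$. Then $\mathcal C(B_\gamma^*F_1B_\gamma)$ and $\mathcal C(F_2)$ are disjoint for every $\gamma\in\mathcal G$.

Scale $F_1$ so that $|z|^2\det F_1=\det F_2$. By (2.1), this single scaling makes Lemma 2.1 applicable for all $\gamma$, so that

$$B_\gamma^*F_1B_\gamma+F_2\prec0,\qquad\gamma\in\mathcal G. \tag{2.4}$$

Since $u\ne0$, (2.3) and (2.4) give

$$\sum_jw_j^*F_1w_j+\sum_jv_j^*F_2v_j<0.$$

By Lemma 2.2, the left side is a nonnegative combination of the numbers $e(\lambda)^*F_1e(\lambda)$, $\lambda\in\mathcal L$, and $e(s)^*F_2e(s)$, $s\in\Sigma$. These numbers are nonnegative, which is a contradiction.

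(b) Fix $z\in\Omega$. Consider all pairs of Hermitian matrices

$$Y_1=\sum_{\gamma\in\mathcal G}B_\gamma X_\gamma B_\gamma^*-\sum_{\lambda\in\mathcal L}a_\lambda E(\lambda),\qquad
Y_2=\sum_{\gamma\in\mathcal G}X_\gamma-\sum_{s\in\Sigma}b_sE(s),$$

where $X_\gamma\succeq0$, $a_\lambda\ge0$, $b_s\ge0$ and $\sum\operatorname{tr}X_\gamma+\sum a_\lambda+\sum b_s=1$. These pairs form a compact convex set.

Suppose that this set does not contain $(0,0)$. By strict separation, there are Hermitian $F_1,F_2$ with $\operatorname{tr}(F_1Y_1)+\operatorname{tr}(F_2Y_2)<0$ on the whole set. Taking one term at a time gives (2.4) and

$$e(\lambda)^*F_1e(\lambda)>0\quad(\lambda\in\mathcal L),\qquad e(s)^*F_2e(s)>0\quad(s\in\Sigma). \tag{2.5}$$

It follows that the form $F_1$ is negative at $B_\gamma e(s)$ and the form $F_2$ is negative at $B_\gamma^{-1}e(\lambda)$. Both are therefore indefinite. They define circular regions containing $\mathcal L$ and $\Sigma$, and by (2.4) these regions violate (2.2). This contradicts $z\in\Omega$.

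Hence $Y_1=Y_2=0$ for some admissible choice. Not all $X_\gamma$ vanish, since taking traces would otherwise force all $a_\lambda$ and $b_s$ to vanish too.

Now take $P_1=I_{2n}$ and $P_2=\Gamma\oplus\Gamma$, with diagonal entries again denoted by $\gamma_j$. Each $\gamma\in\mathcal G$ occurs at least twice and $\operatorname{rank}X_\gamma\le2$. We can therefore choose $v_1,\dots,v_{2n}\in\mathbb C^2$ with

$$X_\gamma=\sum_{j:\,\gamma_j=\gamma}v_jv_j^*.$$

Put $w_j=B_{\gamma_j}v_j$, and let $u$ and $y$ collect the first components of the $v_j$ and the $w_j$.

Let $D_H$ be diagonal, with each eigenvalue of the original $\widehat H$ listed twice. Let $D_S$ be diagonal, with entries $\pm i\theta_1,\dots,\pm i\theta_n$ formed from the original singular values. Since $Y_1=Y_2=0$, Lemma 2.2 supplies matrices $\widehat H$ and $\widehat S$, unitarily similar to $D_H$ and $D_S$, for which (2.3) holds. Moreover $u\ne0$, because otherwise all $v_j$ would vanish.

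The problem with $A=\widehat H+P_2^{1/2}\widehat SP_2^{1/2}$ has the prescribed spectral sets, and $z$ is an eigenvalue of its iteration matrix. □

The proof also shows that a number $z\ne0$ lies outside $\Omega$ exactly when (2.4)–(2.5) is feasible. This is a system of linear matrix inequalities in eight real unknowns, whatever the value of $n$.

### 2.2. An explicit bound

For a pair $p=(\lambda,\gamma)\in\mathcal L\times\mathcal G$, put

$$t_p=\frac{|\beta\gamma-\lambda|}{\alpha+\lambda},\qquad r_p=\frac{\alpha}{\beta\gamma}\,t_p,\qquad c_p=\frac{\beta\gamma}{\alpha+\beta\gamma},\qquad g_p=t_p+r_p=\frac{t_p}{c_p}.$$

Let $\mathcal P$ be the set of pairs with $t_p>0$. If it is empty, then $H=\beta P_2$ and $M=0$. We exclude this case in the present subsection and in Section 3.

For $p,q\in\mathcal P$, let $\mu_{pq}(\theta)$ be the larger root of the quadratic

$$f_{pq}(\mu,\theta)=\beta^2(\mu+r_p)(\mu-r_q)+\theta^2(\mu-t_p)(\mu+t_q). \tag{2.6}$$

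Since $f_{pq}(0,\theta)\le0$, this root is real and nonnegative. For $\mu>0$, the sign of $f_{pq}(\mu,\theta)$ is that of $\mu-\mu_{pq}(\theta)$. For nonempty $\mathcal Q\subset\mathcal P$, define

$$\Delta(\mathcal Q)=\max_{p,q\in\mathcal Q}\ \max_{\theta\in\mathcal T}\mu_{pq}(\theta),\qquad\text{and set}\qquad\delta_*=\Delta(\mathcal P). \tag{2.7}$$

Only $\theta_{\min}$ and $\theta_{\max}$ need to be considered, because (2.6) is affine in $\theta^2$. We shall also use

$$\delta_0=\max_{p,\theta}\mu_{pp}(\theta)=\max_{\lambda,\gamma,\theta}\frac{|\beta\gamma-\lambda|}{\alpha+\lambda}\sqrt{\frac{\alpha^2\gamma^{-2}+\theta^2}{\beta^2+\theta^2}},$$

$$\delta_\infty=\max_p\max\{t_p,r_p\}=\max_{\lambda,\gamma}\frac{|\beta\gamma-\lambda|}{\alpha+\lambda}\max\Big\{1,\frac{\alpha}{\beta\gamma}\Big\}. \tag{2.8}$$

**Lemma 2.3.** *Let $\mu>0$, $\omega_\theta=\beta/(\beta+i\theta)$ and $I_p=[c_p-\mu/g_p,\ c_p+\mu/g_p]$. Then $\Delta(\mathcal Q)\le\mu$ if and only if there are $\xi\in\mathbb R$ and $R\ge0$ such that*

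$$|\omega_\theta-\xi|\le R\quad(\theta\in\mathcal T),\qquad g_p\,(|c_p-\xi|+R)\le\mu\quad(p\in\mathcal Q). \tag{2.9}$$

*The second condition says that $[\xi-R,\xi+R]\subset I_p$ for all $p\in\mathcal Q$.*

*Proof.* Put $\nu=\operatorname{Re}\omega_\theta=\beta^2/(\beta^2+\theta^2)$, so that $(\operatorname{Im}\omega_\theta)^2=\nu(1-\nu)$. Expanding with $g_p(c_p-\nu)=(1-\nu)t_p-\nu r_p$ gives

$$\frac{f_{pq}(\mu,\theta)}{(\beta^2+\theta^2)g_pg_q}=\Big(\nu-c_p+\frac\mu{g_p}\Big)\Big(c_q+\frac\mu{g_q}-\nu\Big)-\nu(1-\nu). \tag{2.10}$$

Thus $\mu\ge\mu_{pq}(\theta)$ exactly when the two large brackets are nonnegative and their product is at least $\nu(1-\nu)$.

Let $L$ be the largest left endpoint and $U$ the smallest right endpoint of the intervals $I_p$, $p\in\mathcal Q$. The preceding condition holds for all $p,q\in\mathcal Q$ exactly when

$$L\le\nu\le U,\qquad(\nu-L)(U-\nu)\ge(\operatorname{Im}\omega_\theta)^2.$$

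This means that $[L,U]$ is nonempty and that $\omega_\theta$ lies in the closed disc with diameter $[L,U]$. That disc contains every disc whose diameter is a subinterval of $[L,U]$, and the assertion follows. □

**Theorem 2.2.** *For every problem, every $\alpha\ge0$ and every $\beta>0$ with $\mathcal P\neq\emptyset$,*

$$\rho(M)\le\delta_*\le\min\{\sqrt2\,\delta_0,\ \delta_\infty,\ \delta_1\delta_2\}. \tag{2.11}$$

*Moreover, $\delta_0\le\rho_{\rm opt}$, so that $\delta_*\le\sqrt2\,\rho_{\rm opt}$.*

*Proof.* By a congruence, we may assume that

$$P_1=\operatorname{diag}\Big(\frac1{\alpha+\beta\gamma_j}\Big),\qquad P_2=\operatorname{diag}\Big(\frac{\gamma_j}{\alpha+\beta\gamma_j}\Big). \tag{2.12}$$

Then $\alpha P_1+\beta P_2=I$. Put $K=\beta P_2=\operatorname{diag}(c_j)$ and $Z=\beta(\beta I+\widehat S)^{-1}$. The matrix $M$ is similar to $TN$, where

$$\begin{aligned}T&=(\beta P_2-H)(\alpha P_1+H)^{-1}=(\alpha P_1+H)^{-1}-I,\\ N&=(\alpha P_1-S)(\beta P_2+S)^{-1}=K^{-1/2}(Z-K)K^{-1/2}.\end{aligned}$$

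In particular, $T$ is Hermitian. From $\lambda_{\min}P_1\preceq H\preceq\lambda_{\max}P_1$ we obtain

$$\operatorname{diag}\Big(\frac{\beta\gamma_j-\lambda_{\max}}{\alpha+\lambda_{\max}}\Big)\preceq T\preceq\operatorname{diag}\Big(\frac{\beta\gamma_j-\lambda_{\min}}{\alpha+\lambda_{\min}}\Big).$$

Hence $-D\preceq T\preceq D$, where

$$D=\operatorname{diag}\Big(\max_{\lambda\in\mathcal L}t_{(\lambda,\gamma_j)}\Big). \tag{2.13}$$

It follows that $T=D^{1/2}XD^{1/2}$ for some $X$ with $\|X\|_2\le1$. With $G=DK^{-1}=\operatorname{diag}(g_j)$, we get

$$\rho(M)\le\|XD^{1/2}ND^{1/2}\|_2\le\|G^{1/2}(Z-K)G^{1/2}\|_2. \tag{2.14}$$

Take $\mu>\delta_*$ and choose $\xi,R$ as in (2.9) for $\mathcal Q=\mathcal P$. The matrix $Z$ is normal, and its eigenvalues are among the $\omega_\theta$ and their conjugates. Therefore $\|Z-\xi I\|_2\le R$. For each $j$, either $g_j=0$ or $(c_j,g_j)=(c_p,g_p)$ for some $p\in\mathcal P$. Writing $Z-K=(Z-\xi I)-(K-\xi I)$, we find for unit vectors $u,v$ that

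$$\begin{aligned}|u^*G^{1/2}(Z-K)G^{1/2}v|&\le R\,\|G^{1/2}u\|_2\|G^{1/2}v\|_2+\sum_jg_j|c_j-\xi|\,|u_j||v_j|\\&\le\sum_jg_j\,(R+|c_j-\xi|)\,\frac{|u_j|^2+|v_j|^2}2\le\mu.\end{aligned}$$

Letting $\mu\downarrow\delta_*$ shows that the right side of (2.14) is at most $\delta_*$.

It remains to compare $\delta_*$ with the other quantities. Both terms of (2.6) are nonnegative at $\mu=\delta_\infty$, so $\delta_*\le\delta_\infty$.

Next, (2.10) gives $\mu_{pp}(\theta)=g_p|c_p-\omega_\theta|$. Apply Lemma 2.3 to one $\theta$ at a time, with $\xi=\operatorname{Re}\omega_\theta$ and $R=|\operatorname{Im}\omega_\theta|$. Since $|c_p-\xi|+R\le\sqrt2\,|c_p-\omega_\theta|$, we obtain $\delta_*\le\sqrt2\,\delta_0$.

Now let $\mu=\delta_1\delta_2$ and $\zeta=\alpha/(\beta\gamma_{\min})$. The triangle inequality gives $t_p\le\delta_1\le\mu$ for all $p$, and also

$$\sqrt{\beta^2\zeta^2+\theta^2}\le\sqrt{\beta^2+\theta^2}+|\alpha/\gamma_{\min}-\beta|\le\delta_2\sqrt{\beta^2+\theta^2}. \tag{2.15}$$

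If $\mu\ge r_q$, then $f_{pq}(\mu,\theta)\ge0$ at once. Otherwise, since $r_q\le\zeta t_q$,

$$0>\frac{\mu-r_q}{\mu+t_q}\ge\frac{\mu-\zeta t_q}{\mu+t_q}\ge\frac{\mu-\zeta\delta_1}{\mu+\delta_1}.$$

Together with $r_p\le\zeta\delta_1$ and (2.15), this yields

$$\frac{f_{pq}(\mu,\theta)}{\mu+t_q}\ge\frac{\beta^2(\mu^2-\zeta^2\delta_1^2)+\theta^2(\mu^2-\delta_1^2)}{\mu+\delta_1}\ge0.$$

Thus $\delta_*\le\delta_1\delta_2$.

Finally, for $p=(\lambda,\gamma)$, the scalar problem $A=\lambda+i\gamma\theta$, $P_1=1$, $P_2=\gamma$ has $|M|=\mu_{pp}(\theta)$. Its direct sum with the given problem has the given spectral sets. Hence $\delta_0\le\rho_{\rm opt}$. □

In particular, the factor $\kappa(\widehat P)$ in (1.3) can always be deleted. If $P_1=P_2$, all $c_p$ coincide, and choosing $\xi=c_p$ in Lemma 2.3 gives $\delta_*=\delta_0$, which is (1.4).

We next show when $\delta_*$ is exact. Let $\mathcal E\subset\mathcal P$ consist of the following one or two *extreme pairs*:

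$$(\lambda_{\min},\gamma_{\max})\ \text{ if }\beta\gamma_{\max}>\lambda_{\min},\qquad(\lambda_{\max},\gamma_{\min})\ \text{ if }\beta\gamma_{\min}<\lambda_{\max}.$$

Define

$$\delta_E=\Delta(\mathcal E),\qquad\widehat\delta=\max_{(\lambda,\gamma)\in\mathcal E}\frac{\alpha(\beta\gamma-\lambda)^2}{\alpha(\beta\gamma-\lambda)^2+\lambda(\alpha+\beta\gamma)^2}<1.$$

Both numbers involve only the endpoints of the spectral sets.

**Theorem 2.3.** *Under the assumptions of Theorem 2.2,*

$$\delta_E\le\rho_{\rm opt}\le\delta_*\le\max\{\delta_E,\widehat\delta\}. \tag{2.16}$$

*Thus $\rho_{\rm opt}=\delta_*=\delta_E$ whenever $\delta_E\ge\widehat\delta$, and in particular whenever $\delta_*>\widehat\delta$. Method 1.1 converges from every initial guess for all problems with the given spectral sets if and only if*

$$\beta^2(1+r_p)(1-r_q)+\theta^2(1-t_p)(1+t_q)>0\qquad\text{for all }p,q\in\mathcal E,\ \ \theta\in\{\theta_{\min},\theta_{\max}\}. \tag{2.17}$$

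*Proof.* We have already realized each $\mu_{pp}(\theta)$ as the modulus of an eigenvalue. Suppose that $\mathcal E$ contains both $p=(\lambda_{\min},\gamma_{\max})$ and $q=(\lambda_{\max},\gamma_{\min})$. Take $P_1=I_2$ and

$$P_2=\operatorname{diag}(\gamma_{\max},\gamma_{\min}),\quad H=\operatorname{diag}(\lambda_{\min},\lambda_{\max}),\quad S=\theta\sqrt{\gamma_{\min}\gamma_{\max}}\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Then $(\beta P_2-H)(\alpha I+H)^{-1}=\operatorname{diag}(t_p,-t_q)$, and

$$\frac{\det\big((\beta P_2+S)(zI-M)\big)}{\gamma_{\min}\gamma_{\max}}=\beta^2(z-r_p)(z+r_q)+\theta^2(z+t_p)(z-t_q). \tag{2.18}$$

The right side equals both $f_{qp}(z,\theta)$ and $f_{pq}(-z,\theta)$. So $\mu_{qp}(\theta)$ and $-\mu_{pq}(\theta)$ are eigenvalues. Taking direct sums as before, we obtain a problem with the given spectral sets and $\rho(M)\ge\delta_E$.

For the last inequality in (2.16), take $\mu>\max\{\delta_E,\widehat\delta\}$. By Lemma 2.3, it suffices to show that each $I_p$, $p\in\mathcal P$, contains some $I_q$, $q\in\mathcal E$.

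Given $p=(\lambda,\gamma)$, let $q=(\lambda',\gamma')$ be the extreme pair for which $\beta\gamma'-\lambda'$ has the same sign $\varepsilon\in\{1,-1\}$ as $\beta\gamma-\lambda$. Replacing $\lambda$ by $\lambda'$ preserves this sign and $c_p$, and does not decrease $g_p$. It can only shrink $I_p$, so we may assume $\lambda=\lambda'$.

If $\alpha=0$, then $c_p=c_q=1$ and $g_p=|\lambda^{-1}-(\beta\gamma)^{-1}|\le g_q$. Hence $I_q\subset I_p$.

If $\alpha>0$, put $\ell=\lambda/(\alpha+\lambda)$ and write $c_p=\ell+\varepsilon d_p$, $c_q=\ell+\varepsilon d_q$. Then

$$0<d_p\le d_q=\frac{\alpha|\beta\gamma'-\lambda|}{(\alpha+\beta\gamma')(\alpha+\lambda)},\qquad
\frac1{g_p}=\frac{c_p(1-c_p)}{d_p}=\frac{\ell(1-\ell)}{d_p}+\varepsilon(1-2\ell)-d_p,$$

and the same formula holds for $1/g_q$. The definition of $\widehat\delta$ gives $1+\ell(1-\ell)/d_q^2\ge1/\widehat\delta$. Therefore

$$\frac\mu{g_p}-\frac\mu{g_q}=\mu\,(d_q-d_p)\Big(1+\frac{\ell(1-\ell)}{d_pd_q}\Big)\ge d_q-d_p=|c_q-c_p|.$$

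Again $I_q\subset I_p$, which proves (2.16).

Condition (2.17) says that $\delta_E<1$. If it holds, then $\delta_*<1$ by (2.16). If it fails, the problem constructed above has $\rho(M)\ge1$. □

When $\delta_E<\widehat\delta$, we do not claim that the closed form is exact. In that range $\rho_{\rm opt}$ is still characterized by Theorem 2.1, and it lies between $\delta_*/\sqrt2$ and $\delta_*$.

### 2.3. Optimal parameters for an unrestricted skew-Hermitian part

Put $\kappa_H=\lambda_{\max}/\lambda_{\min}$ and $\kappa_P=\gamma_{\max}/\gamma_{\min}$.

**Theorem 2.4.** *Fix $\mathcal L$ and $\mathcal G$. The supremum of $\rho(M)$ over all problems with these two sets and arbitrary $S$ equals $\delta_\infty$. It is smaller than one exactly when*

$$\frac{\alpha\lambda_{\max}}{(2\alpha+\lambda_{\max})\gamma_{\min}}<\beta<\frac{\alpha+2\lambda_{\min}}{\gamma_{\max}}. \tag{2.19}$$

*Its minimum over $\alpha\ge0$ and $\beta>0$ is the unique root $\mu_*\in[0,1)$ of*

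$$\kappa_H(\kappa_P-\mu)(1-\mu)=(1+\mu)^2. \tag{2.20}$$

*The minimum is attained by each of the choices*

$$\alpha=\frac{1-\mu_*}{1+\mu_*}\lambda_{\max},\quad\beta=\frac\alpha{\gamma_{\min}};\qquad\qquad\alpha=\frac{1+\mu_*}{1-\mu_*}\lambda_{\min},\quad\beta=\frac\alpha{\gamma_{\max}}. \tag{2.21}$$

*Proof.* If $\mathcal P=\emptyset$, then $\rho(M)=\delta_\infty=0$. Otherwise the first assertion follows from Theorem 2.2, because $\mu_{pp}(0)=r_p$ and $\mu_{pp}(\theta)\to t_p$ as $\theta\to\infty$.

Write $u=\beta\gamma_{\min}$ and $v=\beta\gamma_{\max}$. The signed quantities $(\beta\gamma-\lambda)/(\alpha+\lambda)$ and $\alpha(\beta\gamma-\lambda)/[\beta\gamma(\alpha+\lambda)]$ are nondecreasing in $\gamma$ and nonincreasing in $\lambda$. Hence $\delta_\infty\le\mu$ is equivalent to the four inequalities

$$\begin{aligned}&\text{(i)}\ \ v-\lambda_{\min}\le\mu(\alpha+\lambda_{\min}),&&\text{(ii)}\ \ \alpha(v-\lambda_{\min})\le\mu v(\alpha+\lambda_{\min}),\\&\text{(iii)}\ \ \lambda_{\max}-u\le\mu(\alpha+\lambda_{\max}),&&\text{(iv)}\ \ \alpha(\lambda_{\max}-u)\le\mu u(\alpha+\lambda_{\max}).\end{aligned}$$

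The same equivalence holds with strict inequalities. At $\mu=1$, (ii) and (iii) always hold strictly, and the strict forms of (i) and (iv) are (2.19).

Suppose that $\delta_\infty\le\mu<1$, and set

$$\alpha_-=\frac{1-\mu}{1+\mu}\lambda_{\max},\qquad\alpha_+=\frac{1+\mu}{1-\mu}\lambda_{\min}.$$

Using (iii) if $\alpha\le u$ and (iv) otherwise, we get $u\ge\alpha_-$. Using (i) if $\alpha\le v$ and (ii) otherwise, we get $v\le\alpha_+$. Moreover, (i) and (iv) read

$$v\le\chi_1(\alpha):=(1+\mu)\lambda_{\min}+\mu\alpha,\qquad\frac1u\le\chi_2(\alpha):=\frac{1+\mu}{\lambda_{\max}}+\frac\mu\alpha,$$

the second for $\alpha>0$. Since $\chi_1(\alpha_+)=\alpha_+$ and $\chi_2(\alpha_-)=1/\alpha_-$, the product $\chi=\chi_1\chi_2$ satisfies

$$\chi(\alpha_-)=\chi(\alpha_+)=\mu+\frac{(1+\mu)^2}{\kappa_H(1-\mu)}. \tag{2.22}$$

We claim that $\kappa_P=v/u$ is at most this number. There are three cases.

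- If $\alpha\le\alpha_-$, then $v/u\le\chi_1(\alpha_-)/\alpha_-=\chi(\alpha_-)$.
- If $\alpha\ge\alpha_+$, then $v/u\le\alpha_+\chi_2(\alpha_+)=\chi(\alpha_+)$.
- If $\alpha_-<\alpha<\alpha_+$, then $v/u\le\chi(\alpha)\le\chi(\alpha_\pm)$, because $\chi$ is convex on $(0,\infty)$.

Thus $\psi(\mu):=\kappa_H(\kappa_P-\mu)(1-\mu)-(1+\mu)^2\le0$. The function $\psi$ decreases strictly on $[0,1]$, with $\psi(0)\ge0>\psi(1)$. So $\mu_*$ is well defined and $\mu\ge\mu_*$.

Conversely, let $\mu=\mu_*$, so that (2.22) equals $\kappa_P$. The first choice in (2.21) gives equality in (i), (iii) and (iv), and (ii) follows from (i) because $\alpha\le v$. The second gives equality in (i), (ii) and (iv), and (iii) follows from (iv) because $u\le\alpha$. □

For $\kappa_P=1$, equation (2.20) gives the classical factor $(\sqrt{\kappa_H}-1)/(\sqrt{\kappa_H}+1)$ of [1]. In general, put $y_1=\kappa_H(\kappa_P-1)(1-\mu_*)$ and $y_2=\sqrt{\kappa_H}\,(1-\mu_*)$. Then (2.20) gives $1\le y_1+y_2^2\le4$, whence $1\le y_1+y_2\le5$. That is,

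$$\frac1{\sqrt{\kappa_H}+\kappa_H(\kappa_P-1)}\le1-\mu_*\le\frac5{\sqrt{\kappa_H}+\kappa_H(\kappa_P-1)}.$$

So, in this worst-case sense, GPHSS keeps the square-root rate of HSS exactly when $\kappa_P-1=O(\kappa_H^{-1/2})$.

## 3. The Inexact GPHSS Iteration Method with the New Bound

The proof of Theorem 2.2 bounds a norm of $M$, so it also applies to approximate inner solves. Write

$$M_1=\alpha P_1+H,\quad N_1=\alpha P_1-S,\quad M_2=\beta P_2+S,\quad N_2=\beta P_2-H.$$

The inexact iteration of [13] produces vectors that satisfy

$$\begin{aligned}M_1x^{(k+\frac12)}&=N_1x^{(k)}+b+p^{(k)},&\|p^{(k)}\|_2&\le\eta_k\|b-Ax^{(k)}\|_2,\\M_2x^{(k+1)}&=N_2x^{(k+\frac12)}+b+q^{(k)},&\|q^{(k)}\|_2&\le\tau_k\|b-Ax^{(k+\frac12)}\|_2.\end{aligned} \tag{3.1}$$

Assume that $\lambda_{\min}<\lambda_{\max}$, so that the matrix $D$ in (2.13) is nonsingular. Choose $C$ such that $C^*P_1C$ and $C^*P_2C$ have the form (2.12), and put

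$$W=D^{-1/2}C^*,\qquad|||x|||=\|WM_2x\|_2.$$

The next theorem applies the perturbation argument of [1] in this norm.

**Theorem 3.1.** *Let $\lambda_{\min}<\lambda_{\max}$ and let $x_\star$ solve (1.1). The iterates (3.1) satisfy*

$$|||x^{(k+1)}-x_\star|||\le\Big(\delta_*+a_0\big[a_1\eta_k+\|W\|_2(a_2+a_3\eta_k)\tau_k\big]\Big)\,|||x^{(k)}-x_\star|||,$$

*where*

$$a_0=\|AM_2^{-1}W^{-1}\|_2,\quad a_1=\|WN_2M_1^{-1}\|_2,\quad a_2=\|N_1M_1^{-1}\|_2,\quad a_3=\|AM_1^{-1}\|_2.$$

*In particular, under (2.17) they converge linearly if $\sup_k\eta_k$ and $\sup_k\tau_k$ are sufficiently small.*

*Proof.* In the notation of (2.14),

$$WN_2M_1^{-1}N_1M_2^{-1}W^{-1}=XD^{1/2}ND^{1/2},$$

and this matrix has norm at most $\delta_*$. The errors $\epsilon^{(k)}=x^{(k)}-x_\star$ satisfy

$$\begin{aligned}WM_2\epsilon^{(k+1)}&=WN_2M_1^{-1}N_1\epsilon^{(k)}+WN_2M_1^{-1}p^{(k)}+Wq^{(k)},\\A\epsilon^{(k+\frac12)}&=N_1M_1^{-1}A\epsilon^{(k)}+AM_1^{-1}p^{(k)}.\end{aligned}$$

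The second identity and (3.1) give $\|q^{(k)}\|_2\le\tau_k(a_2+a_3\eta_k)\|A\epsilon^{(k)}\|_2$. Take norms in the first identity and use $\|A\epsilon^{(k)}\|_2\le a_0|||\epsilon^{(k)}|||$ to obtain the estimate. The last assertion follows because (2.17) implies $\delta_*<1$. □

## 4. Numerical Examples

The values in this section are rounded evaluations of the formulas above.

### 4.1. Spectral radius of a problem of order two

For $a>1$, take

$$\alpha=\beta=1,\qquad P_1=H=I_2,\qquad P_2=\operatorname{diag}(a,a^{-1}),\qquad S=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

By (2.18), $-(a-1)/2$ is an eigenvalue of $M$. Since $\delta_\infty=(a-1)/2$, we have

$$\rho(M)=\delta_*=\frac{a-1}2,\qquad\delta_0=\frac{a-1}2\sqrt{\frac{1+a^{-2}}2},\qquad\delta=\frac{a(a-1)}2\Big(1+\frac{a-1}{\sqrt2}\Big).$$

Table 4.1: The worst scalar factor $\delta_0$, the spectral radius and the two upper bounds.

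| $a$ | $\delta_0$ | $\rho(M)$ | $\delta_*$ | $\delta$ of [13] |
|---|---|---|---|---|
| 1.5 | 0.212 | 0.250 | 0.250 | 0.508 |
| 2 | 0.395 | 0.500 | 0.500 | 1.707 |
| 2.5 | 0.571 | 0.750 | 0.750 | 3.864 |
| 3 | 0.745 | 1.000 | 1.000 | 7.243 |

At $a=3$, the iteration converges for every scalar problem formed from the spectral sets, but not for this matrix problem. Thus $\delta_0$, the direct analogue of (1.4), is not an upper bound, and the mixed conditions $p\ne q$ in (2.17) cannot all be dropped. As $a\to\infty$, we have $\rho(M)/\delta_0\to\sqrt2$, so the constant $\sqrt2$ in (2.11) is best possible.

### 4.2. The three-dimensional convection-diffusion equation

Consider the test problem of [13], with constant convection, Dirichlet conditions, centred differences and $m\ge3$ interior points in each direction. Then $H$ is the seven-point Laplacian with diagonal entries $6$. The preconditioners are $P_1=I$ and $P_2=\operatorname{tridiag}(H)$. With $c=\cos(\pi/(m+1))$,

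$$\lambda_{\min}=6(1-c),\quad\lambda_{\max}=6(1+c),\quad\gamma_{\min}=6-2c,\quad\gamma_{\max}=6+2c.$$

Since $\gamma_{\max}\ge2$, we have

$$\delta\ge\delta_1\ge\frac\alpha{\alpha+\lambda_{\min}}+\max_\lambda\frac{|\lambda-\alpha|}{\lambda+\alpha}\ge1.$$

For the last step, take $\lambda=\lambda_{\min}$ if $\alpha\ge2\lambda_{\min}$, and $\lambda=\lambda_{\max}\ge4\lambda_{\min}$ otherwise. So, with these preconditioners, (1.3) does not establish convergence for any $\alpha$ and $\beta$.

Theorem 2.4 gives convergent parameters for every $m$. For $m=8$, that is $n=512$, we have $\kappa_H\approx32.16$, $\kappa_P\approx1.912$ and $\mu_*\approx0.891$. The two choices (2.21) are $(\alpha,\beta)\approx(0.670,\,0.163)$ and $(\alpha,\beta)\approx(6.28,\,0.80)$. Either exact choice guarantees $\rho(M)\le\mu_*$ for every value of the convection coefficient. This is a guarantee over a whole class, and a particular matrix may converge faster with other parameters.

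## 5. Conclusion

We have determined the exact range of the nonzero eigenvalues of the GPHSS iteration matrix over complex problems with prescribed spectral sets. The explicit bound $\delta_*$ improves that of Yin and Dou by at least the factor $\kappa(\widehat P)$. It is within $\sqrt2$ of the optimum, is exact above the threshold $\widehat\delta<1$, and decides convergence for the whole class. Worst-case optimal parameters were obtained for an unrestricted skew-Hermitian part.

Two questions remain open: a closed form for $\rho_{\rm opt}$ below the threshold, and the optimal parameters when $\mathcal T$ is also prescribed.

## References

[1] Z.Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24** (2003), 603-626.

[2] Z.Z. Bai, G.H. Golub and J.Y. Pan, Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems, *Numer. Math.*, **98** (2004), 1-32.

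[3] D. Bertaccini, G.H. Golub, S. Serra Capizzano and C. Tablino Possio, Preconditioned HSS methods for the solution of non-Hermitian positive definite linear systems and applications to the discrete convection-diffusion equation, *Numer. Math.*, **99** (2005), 441-484.

[4] L. Briceño-Arias and F. Roldán, Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting, arXiv:2601.12190, 2026.

[5] L. Briceño-Arias, F. Roldán and A. Taylor, Douglas–Rachford algorithm with relaxed resolvents, arXiv:2611.21377, 2026.

[6] C. Greif and Y. He, HSS(0): an improved Hermitian/skew-Hermitian splitting iteration, arXiv:2109.13327, 2021.

[7] C.K. Li, Y.T. Poon and N.S. Sze, Eigenvalues of the sum of matrices from unitary similarity orbits, *SIAM J. Matrix Anal. Appl.*, **30** (2008), 560-581.

[8] L. Li, T.Z. Huang and X.P. Liu, Asymmetric Hermitian and skew-Hermitian splitting methods for positive definite linear systems, *Comput. Math. Appl.*, **54** (2007), 147-159.

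[9] L. Li, T.Z. Huang and X.P. Liu, Modified Hermitian and skew-Hermitian splitting methods for non-Hermitian positive-definite linear systems, *Numer. Linear Algebra Appl.*, **14** (2007), 217-235.

[10] E.K. Ryu, A.B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, *SIAM J. Optim.*, **30** (2020), 2251-2271.

[11] H. Wielandt, On eigenvalues of sums of normal matrices, *Pacific J. Math.*, **5** (1955), 633-638.

[12] A.L. Yang, J. An and Y.J. Wu, A generalized preconditioned HSS method for non-Hermitian positive definite linear systems, *Appl. Math. Comput.*, **216** (2010), 1715-1722.

[13] J.F. Yin and Q.Y. Dou, Generalized preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive-definite linear systems, *J. Comput. Math.*, **30** (2012), 404-417.

[14] D.C. Youla, A stability characterization of the reciprocal linear passive N-port, *Proc. IRE*, **47** (1959), 1150-1151.
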